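\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PI}{\mathbb{P}_I}
\newcommand{\Pq}{\mathbb{P}^{(q)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Elementary proofs for calibrated Bayesian inference\\ in stepped-wedge cluster-randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stepped-wedge cluster-randomized trials (SW-CRTs) can be analyzed by standardizing the predictions of a Bayesian working model and correcting them with observed residuals. Liu, Ohnishi, Fang, Daniels and Li (2026) showed that the resulting estimator is root-$I$ consistent in the number $I$ of clusters, and that its variance is consistently estimated by a bootstrap variance plus a posterior variance. We give short, elementary proofs of both theorems. For the first, randomly redrawing some covariates removes the estimand weights, so that no preservation theorem for Donsker classes is needed. For the second, one mean-square approximation controls the sampling, bootstrap and posterior variances together, so that no bootstrap limit theorem is needed. The proofs use weaker assumptions than the originals. In particular, the variance estimator remains consistent when the parametric working model is misspecified.
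\end{abstract}

\noindent\textbf{Keywords:} Bayesian causal inference; cluster bootstrap; coupling; model misspecification; model-robust standardization; stepped-wedge designs

\section{Introduction}

\subsection{Background}

In a stepped-wedge cluster-randomized trial (SW-CRT), randomization decides the period in which each cluster starts the intervention. When cluster-period sizes carry information about outcomes, the average treatment effect depends on how individuals, clusters and periods are weighted. \citet{fang} defined a class of weighted estimands for this setting and estimated them by model-robust standardization, which adds an average residual to the average prediction of a working model.

If the working model is Bayesian, its posterior does not reflect the sampling variability of the residuals. For independent observations, \citet{antonelli} addressed this by adding to the posterior variance a bootstrap variance computed without refitting the model. \citet{liu25} carried this calibration over to parallel-arm cluster-randomized trials. \citet{liu26} then treated overall and subgroup-specific effects in SW-CRTs. Their Theorem~1 gives root-$I$ consistency of the point estimator under misspecification. Their Theorem~2 gives consistency of the calibrated variance under correct specification.

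\subsection{Objectives and contributions}

Our aim is to prove these two theorems more simply. The only earlier proofs we know are those of \citet{liu26}. For Theorem~1, they divide the error into four terms and use the preservation of the Donsker property under bounded multipliers and sums \citep[Section~2.10]{vdvw}. For Theorem~2, they bound a linear and a quadratic Taylor term separately under the posterior, bootstrap and sampling distributions. They then cite the consistency of the bootstrap variance for smooth functions of sample means.

We make three contributions. First, we prove Theorem~1 by a coupling and Chebyshev's inequality. Second, we deduce Theorem~2 from a single remainder bound. Beyond standard moment inequalities, the only outside results used are the weak law of large numbers and Hoeffding's bound for a binomial proportion. Third, the true outcome regression appears nowhere in our argument, so Theorem~2 extends to misspecified models.

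Several ingredients come from earlier work. Our starting identity is a centered version of the augmentation formula of \citet{fang}. The Taylor step follows \citet{liu26}, who adapt it from \citet{antonelli}. Conditioning on treatment assignments is standard, as is the centered form of the influence function under misspecification; see \citet{bannick}. Obtaining variance consistency from a remainder that is small in mean square is a classical strategy \citep{shaotu}. The coupling combines the ghost sample of \citet{vc} with the device of \citet{stein} of writing a centered variable as the conditional mean of a difference across an exchangeable pair. For general theory on bootstrapping without refitting a nuisance model, see \citet{linhan}.

Section~\ref{sec:setup} recalls the estimands and the estimator, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:disc} discusses their scope. The assumptions and complete proofs follow the references.

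\section{Estimands and model-assisted estimation}\label{sec:setup}

\subsection{Notation and setup}

There are $I$ clusters and a fixed number $J\ge3$ of periods. Cluster $i$ adopts the intervention in period $A_i\in\{2,\dots,J\}$, so its status in period $j$ is $Z_{ij}=\I(j\ge A_i)$. From now on, $j$ ranges over the roll-out periods $2,\dots,J-1$. Let $\bm X_{ij}$ collect the baseline covariates of cluster-period $(i,j)$ together with its size. Let $O_i$ collect all covariates, sizes and potential outcomes of cluster $i$, and let $\bm D$ denote the observed data.

\subsection{Overall and subgroup-specific estimands}

Fix a subgroup, possibly the whole population, and a weighting scheme. These determine a cluster-period weight $\omega_{ij}$ and weighted mean potential outcomes $\overline Y_{ij}(z)$, $z\in\{0,1\}$, of which $\overline Y_{ij}=\overline Y_{ij}(Z_{ij})$ is observed. We omit the subgroup label, since the argument is the same for every subgroup. The estimands are
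\[
\mu_\omega(z)=\frac{\E\sum_j\omega_{ij}\overline Y_{ij}(z)}{\E\sum_j\omega_{ij}},
\qquad \Delta_\omega=\mu_\omega(1)-\mu_\omega(0).
\]

\subsection{Model-robust standardization}

Given working regression functions $m=(m_j)$ for condition $z$, the estimator of $\mu_\omega(z)$ is
\begin{equation}\label{eq:est}
\frac{1}{\sum_{i,j}\omega_{ij}}\sum_{i,j}\omega_{ij}
\left[m_j(\bm X_{ij})+
\frac{\sum_{l}\omega_{lj}\I(Z_{lj}=z)\{\overline Y_{lj}-m_j(\bm X_{lj})\}}
{\sum_{l}\omega_{lj}\I(Z_{lj}=z)}\right].
\end{equation}
We set the inner ratio to zero if no cluster is under condition $z$ in period $j$. \citet{liu26} leave this case unspecified, but a convention is needed because it occurs with positive probability in a bootstrap resample.

\section{Calibrated Bayesian inference for weighted estimands}\label{sec:results}

\subsection{Point estimation}

The Bayesian estimator $\widehat\mu^{\mathrm{mr}}_\omega(z)$ is the average of \eqref{eq:est} over the posterior of $m$, or over draws from it. Since \eqref{eq:est} is affine in $m$, this equals \eqref{eq:est} evaluated at the averaged functions $\widehat m=(\widehat m_j)$. The following result contains Theorem~1 of \citet{liu26}.

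\begin{theorem}\label{thm:point}
Under Assumptions~\ref{a:pop}, \ref{a:rand} and~\ref{a:class}, whether or not the working model is correct,
\[
\widehat\mu^{\mathrm{mr}}_\omega(z)-\mu_\omega(z)=O_p(I^{-1/2}).
\]
\end{theorem}

The difficulty is that a Donsker condition controls unweighted sums, whereas \eqref{eq:est} involves weighted sums of a function fitted to the same data. In Appendix~1 we treat each weight as the probability of redrawing that cluster's covariates. The centered weighted sum then becomes the conditional mean of a difference of two unweighted sums.

\subsection{Calibrated variance estimation}

Now let the working functions $m_\Theta$ depend on a finite-dimensional parameter $\Theta$. Write $\Delta_\omega(\bm D,\Theta)$ for the difference between the values of \eqref{eq:est} at $z=1$ and $z=0$. Let $\bm D^{(q)}$ consist of $I$ whole clusters drawn with replacement from $\bm D$. The target variance and its calibrated estimator are
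\begin{align*}
V&=\Var_{\bm D}\{\E_{\Theta\mid\bm D}\,\Delta_\omega(\bm D,\Theta)\},\\
\widehat V&=\underbrace{\Var_{\bm D^{(q)}}\{\E_{\Theta\mid\bm D}\,\Delta_\omega(\bm D^{(q)},\Theta)\}}_{\widehat V_{\mathrm{boot}}}
+\underbrace{\Var_{\Theta\mid\bm D}\{\Delta_\omega(\bm D,\Theta)\}}_{\widehat V_{\mathrm{post}}}.
\end{align*}
The following result contains Theorem~2 of \citet{liu26}.

\begin{theorem}\label{thm:var}
Under Assumptions~\ref{a:pop}, \ref{a:rand} and~\ref{a:post}, whether or not the working model is correct, there is a finite constant $\sigma^2$ such that $IV\to\sigma^2$ and $I\widehat V\to\sigma^2$ in probability. In particular,
\[
\widehat V-V=o_p(I^{-1}).
\]
\end{theorem}

In Appendix~2 we approximate the estimator by a sample mean, in mean square under the joint law of the data, one posterior draw and one resample. Averaging over any of these cannot increase the mean square of the remainder. One bound therefore serves for $V$, $\widehat V_{\mathrm{boot}}$ and $\widehat V_{\mathrm{post}}$.

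\section{Discussion}\label{sec:disc}

Both proofs rest on the fact that assignments and bootstrap counts are independent of the clusters' characteristics. This is why they cover both independent assignment and fixed numbers of clusters per sequence, and why correct specification plays no role. \citet{liu26} suggest that calibration tends to be conservative under misspecification. By Theorem~\ref{thm:var}, any such excess is $o_p(I^{-1})$ if the posterior concentrates at some point at the assumed rate.

In other respects our scope is that of the original proofs. The weights are bounded away from zero, which excludes empty subgroup cells. Theorem~\ref{thm:var} concerns the difference contrast, a finite-dimensional working model, and exact rather than simulated bootstrap and posterior variances. It makes no claim about tree-based working models.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
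\setcounter{equation}{0}

\section*{Preliminaries: Assumptions and an Error Identity}

\paragraph{Assumptions}
Each condition is imposed for all roll-out periods $j$ and both values of $z$.

\begin{assumption}[Super-population and weights]\label{a:pop}
The $O_i$ are i.i.d., and $\E\overline Y_{ij}(z)^2<\infty$. The weight $\omega_{ij}$ is a fixed function of the covariates and sizes of cluster $i$, with $b\le\omega_{ij}\le1$ for a constant $b>0$.
\end{assumption}

\begin{assumption}[Randomization]\label{a:rand}
The vector $(A_1,\dots,A_I)$ is independent of $(O_1,\dots,O_I)$. Either the $A_i$ are i.i.d.\ with $P(A_i=a)=p_a$, or the numbers $I_a=\#\{i:A_i=a\}$ are fixed by design with $I_a/I\to p_a$. The propensities $\pi_{1,j}=\sum_{a\le j}p_a$ and $\pi_{0,j}=1-\pi_{1,j}$ are positive.
\end{assumption}

\begin{assumption}[Working functions]\label{a:class}
With probability tending to one, $\widehat m_j$ belongs to a fixed class $\mathcal F_j$ that has an envelope $F_j$ with $\E F_j(\bm X_{ij})^2<\infty$ and satisfies
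\[
H_n:=\sup_{f\in\mathcal F_j}\Bigl|n^{-1/2}\sum_{i=1}^n\{f(\bm X_{ij})-\E f(\bm X_{ij})\}\Bigr|=O_p(1).
\]
As usual, $\widehat m_j$ is jointly measurable, and $H_n$ is replaced by its measurable cover if necessary.
\end{assumption}

\begin{assumption}[Posterior concentration]\label{a:post}
There are a point $\Theta^*$, a constant $L$ and functions $d_j$ such that, with $\delta=\Theta-\Theta^*$ and $m_j^*=m_{j,\Theta^*}$,
\[
|m_{j,\Theta}(\bm x)-m_j^*(\bm x)-d_j(\bm x)^\top\delta|\le L|\delta|^2\quad\text{for all }\bm x,\Theta.
\]
Moreover, $\E m_j^*(\bm X_{ij})^2<\infty$, $\E|d_j(\bm X_{ij})|^4<\infty$ and $\E_{\bm D}\E_{\Theta\mid\bm D}|\delta|^4=o(I^{-1})$.
\end{assumption}

These conditions follow from those of \citet{liu26}, whose proofs treat clusters and their assignments as i.i.d. Their Assumptions~1 and~5 give our Assumption~\ref{a:pop} once all weights are divided by a common constant. This rescaling changes neither estimand nor estimator, and it also removes the factor $1/I$ from their vertical-individual weights. Their Assumption~6(a) and positivity give Assumption~\ref{a:rand}. The Donsker condition in their Appendix~1 gives Assumption~\ref{a:class}, because a weakly convergent empirical process has a supremum that is bounded in probability. Their Assumptions~1(d) and~4(b), with the bounded derivatives in their Assumption~3, give Assumption~\ref{a:post}. Unlike them, we do not require $m_j^*$ to be the true regression.

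\paragraph{An error identity}
Let $K_i$ be the number of times cluster $i$ is used, and write $\Q g=I^{-1}\sum_iK_ig_i$ for a cluster-level variable $g$. We treat two cases together. For the original data, $K_i=1$ and we write $\Q=\PI$. For a resample, $K=(K_i)$ is multinomial and independent of the clusters, the assignments and the posterior draw, and we write $\Q=\Pq$. The norm $\|\cdot\|_p$ is the $L^p$ norm over all sources of randomness.

Fix $z$ and drop the cluster index. Put $\mu=\mu_\omega(z)$, $\pi_j=\pi_{z,j}$, $Y_j=\overline Y_j(z)$, $T_j=\I(Z_j=z)$ and $m_j=m_j(\bm X_j)$. Thus $\omega_j$ denotes the weight of a single cluster in period $j$. Define
\[
W=\sum_j\omega_j,\qquad U=\sum_j\omega_j(Y_j-\mu),\qquad
C_jg=\omega_j\Bigl\{g-\frac{\E(\omega_jg)}{\E\omega_j}\Bigr\},\qquad
\widehat\pi_j=\frac{\Q(T_j\omega_j)}{\Q\omega_j}.
\]
Then $\E U=0$, and $\E C_jg=0$ for each integrable function $g$ of $O$. When $C_j$ is applied to a fitted function, that function is held fixed in the expectation.

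Let $\widehat\mu(\Q,m)$ be \eqref{eq:est} computed from the clusters in $\Q$, and let $\mathcal E$ be the event that $\Q T_j\ge\pi_j/2$ for all $j$. On $\mathcal E$,
\begin{equation}\label{eq:id}
\widehat\mu(\Q,m)-\mu=\frac1{\Q W}\,\Q\Bigl[U+\sum_j\Bigl(\frac{T_j}{\widehat\pi_j}-1\Bigr)C_j(Y_j-m_j)\Bigr].
\end{equation}
Indeed, with $\omega_j(Y_j-m_j)$ in place of $C_j(Y_j-m_j)$, this is a rearrangement of \eqref{eq:est}. The centering has no effect because $\Q\{(T_j/\widehat\pi_j-1)\omega_j\}=0$. The coefficients in \eqref{eq:id} are bounded on $\mathcal E$, since $\Q W\ge b$ and $\widehat\pi_j\ge b\pi_j/2$.

A binomial proportion from $I$ trials differs from its mean by more than $\epsilon$ with probability at most $2e^{-2I\epsilon^2}$ \citep{hoeffding}. Apply this to $\Pq T_j$ given $\bm D$, and to $\PI T_j$ if the assignments are i.i.d. For each $\epsilon>0$ and all large $I$, we obtain
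\begin{equation}\label{eq:hoef}
P(|\Q T_j-\pi_j|>2\epsilon)\le4e^{-2I\epsilon^2}.
\end{equation}
In particular, $P(\mathcal E^c)$ is exponentially small in $I$.

Below, $t$ stands for either $1$ or $T_j$.

\begin{lemma}\label{lem:mom}
If $g$ is a fixed function of $O$ with mean zero, then $\|\Q(tg)\|_p\le3I^{-1/2}\|g\|_p$ for $p=2,4$.
\end{lemma}

\begin{proof}
Given the assignments and $K$, the terms of $\sum_iK_it_ig_i$ are independent and centered. The second moment of the sum is therefore at most $\sum_iK_i^2\,\E g^2$, and the fourth is at most $3(\sum_iK_i^2)^2\,\E g^4\le3I\sum_iK_i^4\,\E g^4$. Each $K_i$ is $1$ or $\mathrm{Binomial}(I,1/I)$, so its factorial moments are at most $1$. Hence $\E K_i^2\le2$ and $\E K_i^4\le15$, and the bounds follow.
\end{proof}

\section*{Appendix 1. Proof of Theorem 1: Root-$I$ Consistency by Coupling}

Use \eqref{eq:id} with $\Q=\PI$ and $m=\widehat m$. The coefficients are bounded on $\mathcal E$, and $P(\mathcal E)\to1$. By Lemma~\ref{lem:mom}, $\PI U$ and $\PI(tC_jY_j)$ are $O_p(I^{-1/2})$. It remains to show that
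\begin{equation}\label{eq:goal}
\PI(tC_j\widehat m_j)=O_p(I^{-1/2}).
\end{equation}
Fix $j$ and drop it from the notation. After changing $\widehat m$ on an event of vanishing probability, we may assume that $\widehat m\in\mathcal F$ always.

\paragraph{Redrawing the covariates}
Let $\mathcal H$ be the $\sigma$-field generated by the $O_i$, the $A_i$ and $\widehat m$. Let $\nu(B)=\E\{\omega\,\I(\bm X\in B)\}/\E\omega$ be the weighted covariate distribution. Using fresh, independent randomness for each cluster, let $\bm X_i'$ be a draw from $\nu$ with probability $\omega_i$, and let $\bm X_i'=\bm X_i$ otherwise. For every integrable $f$,
\begin{equation}\label{eq:couple}
\E\{f(\bm X_i)-f(\bm X_i')\mid\mathcal H\}=\omega_i\Bigl\{f(\bm X_i)-\int f\,d\nu\Bigr\}=(Cf)_i .
\end{equation}
The right side has mean zero, so $\bm X_i'$ has the same law as $\bm X_i$. Each $\bm X_i'$ depends only on $O_i$ and its own fresh randomness. Thus the $\bm X_i'$, like the $\bm X_i$, are i.i.d.\ and independent of the assignments.

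\paragraph{Comparing the two samples}
Put
\[
\Gamma=\sum_{i:\,t_i=1}\{\widehat m(\bm X_i)-\widehat m(\bm X_i')\}.
\]
Given the assignments, the sum runs over a fixed set of $n\le I$ clusters. Hence $|\Gamma|\le I^{1/2}(H+H')$, where $H$ and $H'$ are the suprema of Assumption~\ref{a:class} for the two samples on this set, taken as zero if $n=0$. Each has the conditional law of $H_n$, and the sequence $(H_n)$ is tight. Therefore $\Gamma=O_p(I^{1/2})$.

Given $\mathcal H$, the function $\widehat m$ is fixed and the terms of $\Gamma$ are independent. By \eqref{eq:couple} and $|\widehat m|\le F$,
\[
\E(\Gamma\mid\mathcal H)=I\,\PI(tC\widehat m),\qquad
\E\{\Gamma-\E(\Gamma\mid\mathcal H)\}^2\le\sum_i\E F(\bm X_i')^2=O(I).
\]
Chebyshev's inequality gives $I\,\PI(tC\widehat m)=\Gamma+O_p(I^{1/2})=O_p(I^{1/2})$, which is \eqref{eq:goal}. \qed

\section*{Appendix 2. Proof of Theorem 2: Variance Consistency from One Remainder Bound}

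\paragraph{The remainder bound}
Replacing the random coefficients and working functions in \eqref{eq:id} by their limits leads to
\[
\varphi_z=\frac1{\E W}\Bigl[U+\sum_j\Bigl(\frac{T_j}{\pi_j}-1\Bigr)C_j(Y_j-m_j^*)\Bigr].
\]

\begin{lemma}\label{lem:rem}
For both $\Q=\PI$ and $\Q=\Pq$, the remainder $\rho=\widehat\mu(\Q,m_\Theta)-\mu-\Q\varphi_z$ satisfies $\|\rho\|_2=o(I^{-1/2})$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mom} with $g=\omega_j-\E\omega_j$, together with \eqref{eq:hoef}, gives $\Q W\to\E W$ and $\widehat\pi_j\to\pi_j$ in probability. By \eqref{eq:id}, $\rho\,\I(\mathcal E)$ is then a sum of a fixed number of terms of two kinds.

A term of the first kind is $\eta\,\Q(tg)$, where $g$ is $U$ or $C_j(Y_j-m_j^*)$, and $\eta$ is $\I(\mathcal E)$ times the difference between a coefficient and its limit. Here $|\eta|$ is at most a constant $c$ and tends to zero in probability, so $\|\eta\|_4\to0$. Given $\epsilon>0$, truncate and recenter to write $g=g'+g''$, with both parts centered, $g'$ bounded and $\|g''\|_2\le\epsilon$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mom},
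\[
I^{1/2}\|\eta\,\Q(tg)\|_2\le3\|\eta\|_4\|g'\|_4+3c\epsilon\longrightarrow3c\epsilon .
\]
Since $\epsilon$ is arbitrary, the term has norm $o(I^{-1/2})$.

A term of the second kind is a bounded coefficient times $\Q\{tC_j(m_{j,\Theta}-m_j^*)\}$. Note that $|C_jh|\le2\sup|h|$ and $\|\delta\|_4=o(I^{-1/4})$. Assumption~\ref{a:post} and Lemma~\ref{lem:mom}, applied to each coordinate of $C_jd_j$, give
\[
\|\Q\{tC_j(m_{j,\Theta}-m_j^*)\}\|_2\le\|\delta\|_4\,\|\Q(tC_jd_j)\|_4+2L\|\delta\|_4^2=o(I^{-1/2}).
\]

It remains to consider $\mathcal E^c$. Bound each weighted average in \eqref{eq:est} and in $\Q\varphi_z$ by its largest absolute term, and use $|m_{j,\Theta}|\le|m_j^*|+|d_j|^2+(L+1)|\delta|^2$. For a constant $c'$, this gives
\[
|\rho|\le c'(M+|\delta|^2),\qquad
M=\sum_{i,j}\bigl\{1+|\overline Y_{ij}(z)|+|m_j^*(\bm X_{ij})|+|d_j(\bm X_{ij})|^2\bigr\}.
\]
Now $\|M\|_2=O(I)$. Also, $M$ depends only on the $O_i$, so it is independent of $\mathcal E$. By \eqref{eq:hoef},
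\[
\|\rho\,\I(\mathcal E^c)\|_2\le c'\|M\|_2\,P(\mathcal E^c)^{1/2}+c'\|\delta\|_4^2=o(I^{-1/2}).\qedhere
\]
\end{proof}

\paragraph{The three variances}
Let $\phi=\varphi_1-\varphi_0$. By Lemma~\ref{lem:rem},
\begin{equation}\label{eq:lin}
\Delta_\omega(\bm D,\Theta)=\Delta_\omega+\PI\phi+R,\qquad
\Delta_\omega(\bm D^{(q)},\Theta)=\Delta_\omega+\Pq\phi+R_q,
\end{equation}
where $\E R^2$ and $\E R_q^2$ are $o(I^{-1})$. In $\varphi_z$, the terms $\omega_jY_j$ from $U$ and from $-C_jY_j$ cancel, so $Y_j$ enters only through the observed product $T_jY_j$. Hence each $\phi_i$ is a function of $\bm D$.

Write $\phi_i=\phi(A_i,O_i)$ and set $\sigma^2=\sum_ap_a\E\phi(a,O)^2$. For every $a$ we have $\E\phi(a,O)=0$. Conditioning on the assignments, and applying the weak law of large numbers within each sequence, gives
\begin{equation}\label{eq:sig}
\begin{aligned}
I\Var(\PI\phi)&=\sum_a\E(I_a/I)\,\E\phi(a,O)^2\to\sigma^2,\\
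I\Var(\Pq\phi\mid\bm D)&=\PI\phi^2-(\PI\phi)^2\to\sigma^2\quad\text{in probability}.
\end{aligned}
\end{equation}

Averaging \eqref{eq:lin} over the posterior replaces $R$ by $\E(R\mid\bm D)$ and $R_q$ by $\E(R_q\mid\bm D,K)$. The triangle inequality for standard deviations, followed by Jensen's and Markov's inequalities, yields
\begin{align*}
\bigl|V^{1/2}-\sd(\PI\phi)\bigr|&\le(\E R^2)^{1/2}=o(I^{-1/2}),\\
\bigl|\widehat V_{\mathrm{boot}}^{1/2}-\sd(\Pq\phi\mid\bm D)\bigr|&\le\{\E(R_q^2\mid\bm D)\}^{1/2}=o_p(I^{-1/2}),\\
\widehat V_{\mathrm{post}}=\Var(R\mid\bm D)&\le\E(R^2\mid\bm D)=o_p(I^{-1}).
\end{align*}
Together with \eqref{eq:sig}, these bounds show that $IV\to\sigma^2$ and that $I\widehat V\to\sigma^2$ in probability. \qed

\end{document}
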